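# Nonconvergence and PSPACE-Hardness of Incremental Greedy Learning for Long-Run CVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Cao, Hu, Hu, and Xia (2026) propose a single trajectory algorithm for minimizing long-run conditional value at risk (CVaR). They prove that its policy converges if it enters a neighborhood of a local optimum with a strict action gap sufficiently late. We show that this entry condition cannot be removed, even when the local optimum is unique. For every CVaR level and every $\eta>0$, we construct a finite model with costs in $[0,1]$ that satisfies all of their assumptions and has optimal CVaR at most $\eta$. From the uniform policy, and from most other initial policies, the iterates fail to converge and always have CVaR at least $1-\eta$, with probability tending to one as the largest policy step size tends to zero. In the same regime, suitable models make the iterates follow any bounded Lipschitz map to a prescribed accuracy per step, convergence can take exponentially long, and deciding whether it occurs is PSPACE-hard. The models are large, but their actions have arbitrarily little influence on the transitions. With no such influence, uniqueness of the solution of the local optimality equation does give almost sure convergence.

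**Key words:** Long-Run CVaR, Reinforcement Learning, Stochastic Approximation, Nonconvergence, Computational Complexity

## 1. Introduction

Reinforcement learning is often applied to systems in which occasional expensive periods matter more than the average cost. One criterion for such systems is the conditional value at risk (CVaR) of the cost of one period in steady state. By the representation of Rockafellar and Uryasev (2000), minimizing it is a joint minimization over a policy and a scalar threshold. For a fixed policy, the best threshold is the value at risk (VaR). For a fixed threshold, the problem is an ordinary average cost Markov decision process.

Xia et al. (2023) characterize local optima by a Bellman equation and give a policy iteration method for known models. Rojas and Lee (2025) analyze a temporal difference method under balanced update frequencies. Wang et al. (2026) estimate the VaR of the current policy and the $Q$-function for that threshold, and move the policy by small steps toward the greedy policy. Their two estimates track their targets from any initial condition. Their policy theorem, however, assumes a sufficiently late entry into a neighborhood of a local optimum. They note that tracking does not establish this entry, and they suggest warm starts or several initial policies.

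It is natural to hope that the entry condition is unnecessary. Replacing the policy by its exact greedy policy is an alternating minimization, so it never increases CVaR. Taking small steps resembles the method of Frank and Wolfe (1956) and fictitious play in potential mean field games (Cardaliaguet and Hadikhanloo 2017). Moreover, the policy affects its greedy target only through one real number. We show that the small steps can nevertheless carry out any space bounded computation while staying away from the only local optimum.

Counterexamples are known for other tabular methods, notably Monte Carlo control (Chen 2026, Oliviers and Vinnicombe 2026), where unequal update rates distort the value estimates. In our examples the estimates are asymptotically exact. Arbitrary dynamics have been embedded in competitive systems (Smale 1976) and in learning in games (Andrade et al. 2021). PSPACE-hardness is known for questions about policy iteration (Fearnley and Savani 2015) and online gradient descent (Chatziafratis et al. 2019). These results do not apply to the present algorithm, for which we know of no published example of nonconvergence.

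The main difficulty is that the greedy actions and the VaR come from the same convex cost functions, so they cannot be prescribed independently. We use the fact that the $Q$-function evaluates an action as if all later actions were optimal. Our models contain a two stage component whose optimal cost is essentially zero at every relevant threshold. Under a policy that mixes actions suited to different thresholds, this component pulls the VaR upward. Earlier stages can therefore set the strength of the pull with almost no effect on their own $Q$ values. They do so by sampling the current policy, which is an exponentially weighted record of past thresholds.

Several supporting ideas are borrowed. We recover a phase from filtered observations, as in the observers of Kazantzis and Kravaris (1998). We iterate a map using a clock and two registers, following Branicky (1995). Maass et al. (2007) show in another setting that feedback can give fading memory systems universal computational power. Our sampling step is Bernstein's approximation argument. Table 1 compares the conclusions available for this criterion.

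**Table 1.** Policy convergence for long-run CVaR.

| Study | Policy update | Setting | Conclusion |
|---|---|---|---|
| Xia et al. (2023) | Policy iteration | Known model | Reaches a local optimum |
| Wang et al. (2026) | Incremental greedy | Strict gap and late local entry | Converges |
| This paper | Incremental greedy | Strict gap, unique local optimum, small policy steps | Can fail to converge; prediction is PSPACE-hard |

The contributions are the following.

1. We construct models with a unique local optimum on which, for small policy steps and most initial policies, the algorithm almost always fails to converge. Its CVaR error is nearly the largest possible. This cannot happen in our model class when transitions do not depend on actions.
2. In the same regime, we show that the policy recursion can approximately iterate any bounded Lipschitz map. Deciding convergence is PSPACE-hard, and the time before entry can be exponential.

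Section 2 recalls the model and the algorithm. Section 3 states the main results, Section 4 gives the construction, and Section 5 concludes. All proofs are in the appendices.

## 2. Incremental Greedy Learning for Long-Run CVaR

This section defines the class of models, recalls the facts that we use from Wang et al. (2026), and specifies the inputs of their algorithm.

### 2.1. Preliminaries

A model has a finite state space $\mathcal S$, a finite action set $\mathcal A$, a reference state $s^{(0)}$, transition probabilities $p(\cdot\mid s,a)$, and random costs $C(s,a)$ with distribution functions $F(\cdot;s,a)$. A stationary randomized policy $d$ has stationary state distribution $\mu^d$. We write $\|d-d'\|=\max_s\|d(s)-d'(s)\|_1$, which is at most two.

**Definition 1.** A model is *regular* if the following hold.

- (R1) Each cost has a density that is continuous on $\mathbb R$, positive on $(0,1)$, and zero elsewhere. Given $(s,a)$, the cost is independent of the next state.
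- (R2) For some $m_p\ge1$ and $\delta_p>0$, under any control rule and given any history, each state is occupied $m_p$ steps later with probability at least $\delta_p$.
- (R3) $\mu^d(s^{(0)})>1/2$ for every $d$.

A regular model satisfies Assumptions 1, 2, and 4 of Wang et al. (2026). By their Proposition 1, it also satisfies their weighted contraction Assumption 5(a).

Fix $\phi\in(0,1)$. Let $F^d$ be the stationary cost distribution and $\operatorname{VaR}^d$ its $\phi$ quantile. Define
$$\tilde c(v,s,a)=v+\frac{\mathbb E(C(s,a)-v)^+}{1-\phi},\qquad \Psi_d(v)=\sum_{s,a}\mu^d(s)d(s,a)\tilde c(v,s,a).$$
Then
$$\operatorname{CVaR}^d=\min_v\Psi_d(v)=\Psi_d(\operatorname{VaR}^d),\qquad \Psi_d'(v)=\frac{F^d(v)-\phi}{1-\phi}.\tag{1}$$
Let $Q(v)$ be the unique solution of
$$Q(s,a)=\tilde c(v,s,a)+\sum_{s'}p(s'\mid s,a)\min_{a'}Q(s',a')-\min_{a'}Q(s^{(0)},a').\tag{2}$$
Put $Q^d=Q(\operatorname{VaR}^d)$ and $g(v)=\min_aQ(v)(s^{(0)},a)$. Wang et al. (2026, Lemmas A.1 and A.4, Equation (2)) show that $d\mapsto\operatorname{VaR}^d$ and $v\mapsto Q(v)$ are Lipschitz, and that
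$$\Psi_d(v)-g(v)=\sum_{s,a}\mu^d(s)d(s,a)\Big[Q(v)(s,a)-\min_{a'}Q(v)(s,a')\Big].\tag{3}$$

Call $d$ *self-greedy* if at every state it uses only minimizers of $Q^d(s,\cdot)$. This is the Bellman local optimality condition.

**Definition 2.** A regular model is *benign* if it has exactly one self-greedy policy $d^*$, and $Q^{d^*}(s,\cdot)$ has a unique minimizer at every state.

The second requirement is the strict gap Assumption 6 of Wang et al. (2026). Benign models have no spurious local optima.

**Lemma 1.** In a benign model, $d^*$ is the only local minimizer of $\operatorname{CVaR}^d$ and hence the global minimizer. Repeatedly replacing $d$ by a deterministic greedy policy for $Q^d$ reaches $d^*$ in finitely many steps.

### 2.2. Algorithm

At iteration $n$, the algorithm draws $a_n\sim d_n(s_n)$ and observes a cost $C_n$ and a state $s_{n+1}$. It then sets
$$v_{n+1}=v_n+\alpha_n\big(\phi-\mathbb I\{C_n\le v_n\}\big),\tag{4}$$
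$$\begin{aligned}Q_{n+1}(s_n,a_n)=\Pi_{Q_{\max}}\Big[&(1-\beta_n)Q_n(s_n,a_n)+\beta_n\Big(v_n+\tfrac{(C_n-v_n)^+}{1-\phi}\\&+\min_aQ_n(s_{n+1},a)-\min_aQ_n(s^{(0)},a)\Big)\Big],\end{aligned}\tag{5}$$
$$d_{n+1}=\Pi_n\big[d_n+\gamma_n(\hat d_n-d_n)\big].\tag{6}$$
The other $Q$ entries are unchanged, and $\hat d_n$ is a deterministic greedy policy for $Q_{n+1}$. The map $\Pi_{Q_{\max}}$ projects onto $[-Q_{\max},Q_{\max}]$. The map $\Pi_n$ is the statewise Euclidean projection onto $\mathcal D_{\epsilon_n}$, the set of policies whose entries are all at least $\epsilon_n$.

We use the polynomial inputs of Wang et al. (2026, Proposition 2):
$$\alpha_n=\frac{\alpha_0}{(n+1)^{p_\alpha}},\quad \beta_n=\frac{\beta_0}{(N_n(s_n,a_n)+1)^{p_\beta}},\quad \gamma_n=\frac{\gamma_*\mathbb I\{n\ge W\}}{(n+1)^{p_\gamma}},\quad \epsilon_n=\frac{\epsilon_0}{(n+1)^{p_\epsilon}}.$$
Here $N_n$ counts visits, $\alpha_0>0$, $\beta_0,\gamma_*\in(0,1)$, and $0<\epsilon_0\le1/|\mathcal A|$. The exponents satisfy $p_\beta>1/2$, $p_\epsilon>0$, and $p_\beta+p_\epsilon<p_\alpha<p_\gamma<1$. We require $d_0\in\mathcal D_{\epsilon_0}$, $\|Q_0\|_\infty\le Q_{\max}$, and a radius $Q_{\max}$ as large as their Assumption 5(b) demands.

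With $W=0$, these inputs and a benign model satisfy all of their Assumptions 1–6. A positive $W$ allows a warm up period like the one in their experiments. Write $\bar\gamma=\max_n\gamma_n$. It tends to zero if either $\gamma_*\to0$ or $W\to\infty$.

We need a uniform version of their tracking theorem.

**Lemma 2.** Fix a regular model and all inputs other than $\gamma_*$, $W$, and $d_0$. For every $\nu>0$,
$$\lim_{l\to\infty}\ \sup_{\gamma_*,W,d_0}\ \mathbb P\Big(\sup_{n\ge l}\|Q_{n+1}-Q^{d_n}\|_\infty>\nu\Big)=0.$$

## 3. Nonconvergence Analysis

This section first shows that global convergence fails. It then describes what the policy recursion can do instead, and finally considers the complexity of predicting it. The negative results use the following notion.

**Definition 3.** A property of the trajectory holds *$\eta$-typically* in a model if there is a set $\mathcal U$ of policies such that:

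1. $\mathcal U$ contains the uniform policy.
2. For every admissible $\epsilon_0$, a uniformly distributed element of $\mathcal D_{\epsilon_0}$ belongs to $\mathcal U$ with probability at least $1-\eta$.
3. For every fixed choice of the inputs other than $\gamma_*$, $W$, and $d_0$, the probability of the property tends to one as $\bar\gamma\to0$, uniformly over $d_0\in\mathcal U\cap\mathcal D_{\epsilon_0}$.

### 3.1. Failure of Global Convergence

**Theorem 1.** For all $\phi,\eta\in(0,1)$, there is a benign model with
$$\operatorname{CVaR}^{d^*}\le\eta,\qquad \max_{s,a,a'}\|p(\cdot\mid s,a)-p(\cdot\mid s,a')\|_1\le\eta,\tag{7}$$
in which the following hold $\eta$-typically.

- (a) The sequence $d_n$ does not converge.
- (b) For every $n$, $\|d_n-d^*\|\ge2-\eta$ and $\operatorname{CVaR}^{d_n}\ge1-\eta$.
- (c) For all sufficiently large $n$, $\operatorname{CVaR}^{\hat d_n}\ge1-\eta$.

**Remark 1.** Costs lie in $[0,1]$ and policy distances are at most two, so these bounds are the worst possible up to $\eta$. By (c), reporting the greedy policy does not help. A longer warm up or a smaller policy step sends the failure probability to one. In the same model, exact greedy replacement succeeds from every start by Lemma 1.

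The second bound in (7) cannot be reduced to zero. In that case (6) is an inexact Frank–Wolfe step, and the usual descent argument applies.

**Proposition 1.** In a benign model whose transition probabilities do not depend on the action, $d_n\to d^*$ almost surely for all inputs in Section 2.2.

### 3.2. Asymptotic Behavior of the Policy Recursion

The motion in Theorem 1 can be prescribed. From now on, $|\cdot|$ denotes the maximum norm of a vector.

**Theorem 2.** Let $\phi,\eta\in(0,1)$, and let $G:\mathbb R^k\to[-1,1]^k$ be Lipschitz. There are a model as in Theorem 1 and an affine map $L$ from policies to $\mathbb R^k$ such that, $\eta$-typically, there are iterations $0=n_0<n_1<\cdots$ with
$$|L(d_0)|\le\eta,\qquad \big|L(d_{n_{j+1}})-G(L(d_{n_j}))\big|\le\eta\quad\text{for all }j\ge0.$$

Each interval $[n_j,n_{j+1})$ corresponds to one oscillation of the VaR.

### 3.3. Complexity of the Entry Condition

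One might hope to recognize from the model whether entry will occur, or to bound the waiting time. A model is *rational* if its transition probabilities are rational and its densities are piecewise linear with rational data. Such a model is given explicitly by tables.

**Theorem 3.** Fix rational $\phi,\eta\in(0,1)$.

- (a) For every language in PSPACE, there is a polynomial time map from words to rational benign models satisfying (7). If the word is in the language, then $d_n\to d^*$ holds $\eta$-typically. Otherwise, conclusions (a)–(c) of Theorem 1 hold $\eta$-typically.
- (b) For every integer $l\ge1$, there is a rational benign model of size polynomial in $l$, satisfying (7), in which the following holds $\eta$-typically: $d_n\to d^*$, but $\operatorname{CVaR}^{d_n}\ge1-\eta$ whenever $\sum_{i<n}\gamma_i<2^l$.

**Remark 2.** By (a), for a model promised to be benign and the uniform initial policy, it is PSPACE-hard to decide whether $\mathbb P(d_n\to d^*)$ tends to zero or to one as $\bar\gamma\to0$. Part (b) concerns the action identification time left open by Theorem 4 of Wang et al. (2026). It is measured in accumulated policy step size, so the delay is not simply the result of taking small steps.

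## 4. Construction of the Models

Fix $\eta\le1/4$ and a map $G:\mathbb R^k\to[-1,1]^k$ with Lipschitz constant at most $L_G\ge1$. We first design a scalar feedback system that iterates $G$, and then realize it in a decision process. The first coordinate $\xi^{(1)}$ of a point $\xi\in\mathbb R^k$ serves as a halting flag.

### 4.1. A Scalar Feedback System

Let $I=[-3,5]$ and $\kappa=40$, and let $\chi(t)=\operatorname{dist}(t,2\pi\mathbb Z)$ be the triangle wave. For a small $\ell\in(0,1/2)$, put $h=\ell/(2k+1)$. Define the *slots* $J_i=[ih,(i+1)h]$ for $0\le i\le2k$.

We use $m=2k+6$ features $\psi=(\psi^{\rm c},\psi^{\rm p},\psi^{\rm r})$ on $I$, which form a clock, a pull, and $2k$ registers:
$$\psi^{\rm c}_j(x)=\cos\frac{j\pi(x-\ell)^+}{\pi-\ell}\quad(j=1,2,3),\qquad \psi^{\rm p}(x)=\big(e^{\kappa x},e^{-(\kappa-1)x},e^{(\kappa-1)x}\big),$$
$$\psi^{\rm r}_i(x)=\min\{h,(x-ih)^+\}\quad(1\le i\le2k).$$
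Vectors $y\in\mathbb R^m$ are split in the same way. The function
$$Y(t)=\int_0^\infty e^{-u}\psi(\chi(t-u))\,du$$
is $2\pi$-periodic and satisfies $Y'=\psi(\chi)-Y$.

**Lemma 3.** For all sufficiently small $\ell>0$, $Y^{\rm c}$ is a $C^2$ embedding of $\mathbb R/2\pi\mathbb Z$ in $\mathbb R^3$.

Fix such a rational $\ell$. Let the *phase* $\theta=\theta(y)\in[0,2\pi)$ minimize $\|y^{\rm c}-Y^{\rm c}(\theta)\|_2$. For some absolute $r\in(0,1)$, on the closed $2r$-neighborhood of the curve the minimizer is unique and nondegenerate, and it is a $C^1$ map into the circle (Foote 1984).

Put $\lambda=\eta h^2/1000$. The register contents, the stored point, and the targets are
$$z_i=\frac{e^\theta(y^{\rm r}_i-Y^{\rm r}_i(\theta))}{\lambda},\qquad \xi(y)=e^{2\pi}(z_{k+1},\dots,z_{2k}),$$
$$T_i=G_i(\xi(y)),\qquad T_{k+i}=z_i\qquad(1\le i\le k).$$
Let $\Delta_i(\theta)$ be the distance from $\theta$ to $\mathbb R\setminus J_i$. Let $H(t)$ be the projection of $3t-1$ onto $[0,1]$, and let clip denote projection onto $[-1,1]$. The feedback law is
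$$M(y)=\chi(\theta)-\frac4h\Delta_0(\theta)H(\xi^{(1)}(y))+\sum_{i=1}^{2k}\Delta_i(\theta)\operatorname{clip}\Big(\frac{e^{-\theta}(T_i-z_i)}4\Big).\tag{8}$$
Thus $M\in[-2,h]$ when $\theta\in J_0$, $M\in J_i$ when $\theta\in J_i$ with $i\ge1$, and $M=\chi(\theta)$ otherwise.

Finally, define
$$\Phi(x,y)=\tfrac12y^{\rm p}_1\big[e^{-x}y^{\rm p}_2+(2\kappa-1)e^{-(2\kappa-1)x}y^{\rm p}_3\big]-\kappa,\qquad A(y)=\frac1{\max\{1,\Phi(M(y),y)\}},$$
$$\mathcal Y=\big\{y\in\operatorname{conv}\psi(I):\ \|y^{\rm c}-Y^{\rm c}(\theta)\|_2\le r,\ \ y^{\rm p}_1y^{\rm p}_2\ge4e^\pi\kappa\big\}.$$
Since $M\le\pi$, we have $\Phi(M(y),y)\ge\kappa$ on $\mathcal Y$. Hence $A(y)\Phi(M(y),y)=1$ there.

Each correction in (8) vanishes outside the interior of its slot. It follows that $M$ and $A$ are $O(L_G/\lambda)$-Lipschitz on a ball of fixed radius around each point of $\mathcal Y$. Both functions are bounded everywhere. Thus, for some $L_M=O(L_G/\lambda)$ with $L_M\ge2/r$,
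$$|M(y')-M(y)|+|A(y')-A(y)|\le L_M|y'-y|,\qquad y\in\mathcal Y,\ y'\in\mathbb R^m.\tag{9}$$

For a right continuous step function $x:[0,\infty)\to I$, let
$$\dot y=\psi(x)-y,\qquad y(0)=Y(0).\tag{10}$$
A time $t$ is *active* if $y\in\mathcal Y$ on $[0,t]$ and $x>-3/2$ on $[0,t)$. We call $x$ a *$\varrho$-solution* if, at every active $t$:

- (i) $x(t)\le M(y(t))+\varrho$;
- (ii) $x(t)\ge M(y(t))-\varrho$, provided that $M(y)\ge-1/2$ on $[0,t]$.

**Lemma 4.** Let $\varrho=c_0\eta\lambda/L_G$ for a sufficiently small absolute constant $c_0>0$. Every $\varrho$-solution has times $0=\tau_0<\tau_1<\cdots$ of phase zero, with $\tau_{j+1}-\tau_j\ge\pi$. They are defined up to and including the first index $j^*\le\infty$ at which $\xi_j=\xi(y(\tau_j))$ satisfies $\xi_j^{(1)}>1/4$. Moreover:

- (a) $\xi_0=0$, and $|\xi_{j+1}-G(\xi_j)|\le\eta$ for $j<j^*$.
- (b) For $j<j^*$, on $[\tau_j,\tau_{j+1})$ the function $x$ stays at least $-\varrho$, takes a value at most 1, and takes a value at least 2.
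- (c) If $j^*<\infty$ and $\xi^{(1)}_{j^*}\ge3/4$, then $x(t)\le-3/2$ for some $t$.

### 4.2. The Decision Process

Let $c>0$ be a small constant depending only on $\phi$ and $\eta$. Set
$$\delta=\frac{c\varrho}{mL_M},\quad N=\lceil\delta^{-2}\rceil,\quad D=mN+2,\quad \zeta=\frac\delta D,\quad \delta'=\frac{c\zeta\delta^2}D,\quad \varepsilon=\frac cD,$$
$$\sigma=\frac{\eta(1-\phi)}8,\quad \omega=\frac{\sigma^2}{16},\quad q=\frac\sigma D,\quad B=\frac{(1-\sigma)\omega}{\varepsilon q},\quad Z=\frac8\eta\max_I|\psi|.$$
Let $\hat A:\mathbb R^m\to[0,1]$ be any function, for example $A$ itself, such that
$$|\hat A(y')-A(y)|\le L_M|y'-y|+\delta,\qquad y\in\mathcal Y,\ y'\in\mathbb R^m.\tag{11}$$

**Actions.** The actions are $0,\dots,K-1$, and action $a$ has a label $u_a\in I$. The labels are $\delta'$-dense in $I$ and are specified in the proof of Lemma 5. For a policy $d$, write
$$y^d(s)=\sum_ad(s,a)\psi(u_a),\qquad b(d)=d(s^{(0)},0).$$

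**Transitions.** Under every action, the process stays at $s^{(0)}$ with probability $1-q$. Otherwise it moves to a state $s^{(1)}$, which begins an *excursion* of exactly $D$ stages, and it then returns to $s^{(0)}$.

The first $mN$ stages consist of $N$ trials for each feature in turn. Under action $a$, a trial for feature $i$ succeeds with probability $1/2+\psi_i(u_a)/Z$. The state records the stage and the success counts. Let $\hat y_i$ be $Z$ times the difference between the success frequency for feature $i$ and $1/2$.

The next stage is a *gate*, which opens with probability $e^{\kappa u_a}/Z$. The last stage records the counts and whether the gate opened.

**Cost profiles.** For $x\in I$ and an excursion state $s$, define the strictly convex function
$$f(x;s,a)=\zeta(x-u_a)^2+\begin{cases}\hat A(\hat y)\,[\kappa(x-u_a)-1]&\text{at a gate},\\ \hat A(\hat y)\,Ze^{-\kappa x}\cosh((\kappa-1)(x-u_a))&\text{after an open gate},\\0&\text{otherwise}.\end{cases}\tag{12}$$
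At the reference state, define
$$f(x;s^{(0)},a)=q\big[R(x)+B(x+1)\mathbb I\{a=0\}\big],\qquad R(x)=x+\zeta x^2+C_0((x-4)^+)^3,$$
where $C_0$ is a large constant depending only on $\eta$.

To obtain rational data, we allow two kinds of rounding. Each profile (12) may be replaced by a $C^2$ function with positive second derivative within $\delta'$ in $C^1(I)$. Each success or opening probability may be changed by at most $\delta'$.

**Cost laws.** Put $v(x)=1-\sigma+\omega(x-5)$. We choose the cost laws so that
$$\tilde c(v(x),s,a)=v(6)+\varepsilon f(x;s,a),\qquad x\in I.\tag{13}$$
This leaves the location of the mass below $v(-3)$ free. We place almost all of it near $\sigma$ for action 0, and near $1-2\sigma$ for the other actions.

Define the rescaled VaR $x^d$ by $v(x^d)=\operatorname{VaR}^d$. The reference state has stationary probability $1/(1+\sigma)$, and each stage has probability $q/(1+\sigma)$. By (1) and (13), for $x\in I$ the sign of $x-x^d$ is therefore the sign of
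$$S_d(x)=R'(x)+Bb(d)+\mathbb E^d\sum_{\text{one excursion}}\partial_xf(x;s,a).\tag{14}$$

**Lemma 5.** The constants, labels, and cost laws can be chosen so that the following hold.

- (a) The model is benign, $d^*$ always selects action 0, and (7) holds. Every policy has $x^d<5$. If $b(d)\le\sigma$, then $\operatorname{CVaR}^d\ge1-\eta$ and $\|d-d^*\|\ge2-\eta$.
- (b) Suppose that $y\in\mathcal Y$ and $|y^d(s)-y|\le\delta$ at every excursion state. Then $x^d\le M(y)+\varrho/2$. If also $Bb(d)\le\delta$, then $x^d\ge M(y)-\varrho/2$.
- (c) There is $\nu>0$ such that every greedy policy $\hat d$ for a table $Q$ with $\|Q-Q^d\|_\infty\le\nu$ satisfies:
  - $|y^{\hat d}(s)-\psi(x^d)|\le\delta/4$ at every excursion state, if $x^d\ge-3$;
  - $b(\hat d)=0$ if $x^d\ge-3/4$, and $b(\hat d)=1$ if $x^d\le-3/2$;
  - $\hat d=d^*$ if $b(d)\ge1-\sigma$.
- (d) The function $d\mapsto S_d(-3/2)-Bb(d)$ has absolute value and Lipschitz constant at most $B/12$.
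- (e) Conditions 1 and 2 of Definition 3 hold for the set $\mathcal U$ of policies with $Bb(d)\le\delta/4$ and $|y^d(s)-Y(0)|\le\delta/4$ at every excursion state. For fixed $\phi$ and $\eta$, it suffices to take $K$ polynomial in $k$, $L_G$, and $|\mathcal S|$.

### 4.3. Behavior of the Algorithm

Part (c) makes the policy moments follow (10), and part (b) makes the VaR follow the feedback law. Together with Lemma 4, this gives the statement behind all three theorems.

**Proposition 2.** In this model, there is an affine map $L$ for which the following holds $\eta$-typically. There are points $\xi_0=0,\xi_1,\dots$ and iterations $0=n_0<n_1<\cdots$, defined up to and including the first index $j^*\le\infty$ with $\xi^{(1)}_{j^*}>1/4$, such that, whenever the terms are defined,
$$|\xi_{j+1}-G(\xi_j)|\le\eta,\qquad |L(d_{n_j})-\xi_j|\le\eta,\qquad \sum_{n<n_j}\gamma_n\ge j,\qquad \max_{n\le n_j}b(d_n)\le\sigma.$$
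If $j^*=\infty$, conclusions (a)–(c) of Theorem 1 hold. If $j^*<\infty$ and $\xi^{(1)}_{j^*}\ge3/4$, then $d_n\to d^*$.

## 5. Conclusions

The local theorem of Wang et al. (2026) cannot be made global under its assumptions, even for models with one local optimum. For small policy steps, deciding whether entry occurs is PSPACE-hard. The failure comes from averaging greedy policies state by state while evaluating actions under optimal continuation, and it persists with asymptotically exact estimates.

These results concern this algorithm and are not lower bounds for all CVaR learning methods. The constants in our models are very large, and we do not claim that the behavior is common in applications. Finding the smallest benign model with nonconvergent iterates remains open.

## Appendix A. Auxiliary Results

**Lemma A.1.** Recursion (6) can be written as
$$d_{n+1}=d_n+\gamma_n(\hat d_n-d_n+r_n),\qquad \|r_n\|\le2|\mathcal A|^{3/2}\epsilon_n.$$

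*Proof.* The policy $(1-\gamma_n)d_n+\gamma_n[(1-|\mathcal A|\epsilon_n)\hat d_n+\epsilon_n\mathbf 1]$ belongs to $\mathcal D_{\epsilon_n}$. At each state, its Euclidean distance from the unprojected update is at most $2|\mathcal A|\gamma_n\epsilon_n$. The projection is no farther away. Converting to the one norm gives the bound. ∎

**Lemma A.2.** Let $0<c_-<v_-<v_+<1$, and let $\hat c\in C^2[v_-,v_+]$ satisfy $\hat c''>0$. Put
$$m_-=\phi+(1-\phi)\hat c'(v_-),\quad m_+=(1-\phi)(1-\hat c'(v_+)),\quad c_+=v_++\frac{\hat c(v_+)-v_+}{1-\hat c'(v_+)}.$$
Suppose that $m_\pm>0$ and $c_+\in(v_+,1)$. For every $\varepsilon>0$, there is a density as in (R1) such that $\tilde c=\hat c$ on $[v_-,v_+]$ and mass at least $m_\pm-\varepsilon$ lies within $\varepsilon$ of $c_\pm$. If $\hat c$ is piecewise cubic and all data are rational, a piecewise linear rational density can be computed in polynomial time.

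*Proof.* Use the density $(1-\phi)\hat c''$ on $[v_-,v_+]$, which has mass $1-m_--m_+$. Extend it continuously by piecewise linear pieces of very small mass that are positive on $(0,1)$ and vanish at 0 and 1. Add a narrow triangle at $c_-$ to make the mass below $v_-$ equal to $m_-$. Add another above $v_+$ to make the mass there equal to $m_+$, choosing its center so that the conditional mean above $v_+$ is $c_+$. That center solves a linear equation and approaches $c_+$ as the mass of the extension tends to zero.

On $[v_-,v_+]$ we now have $\tilde c'=(F-\phi)/(1-\phi)=\hat c'$. Also,
$$\tilde c(v_+)=v_++\frac{m_+(c_+-v_+)}{1-\phi}=\hat c(v_+).$$
Every step uses rational arithmetic when the data are rational. ∎

## Appendix B. Proofs for Section 2

**Proof of Lemma 1.** Suppose that $d\ne d^*$. Let $v=\operatorname{VaR}^d$, and let $d'$ be greedy for $Q^d$. All stationary state probabilities are positive, so (3) gives $\Psi_{d'}(v)=g(v)<\Psi_d(v)$.

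For $t\in(0,1]$, mix the stationary state and action distributions of $d$ and $d'$ with weights $1-t$ and $t$. The mixture satisfies the balance equations, so it is the stationary distribution of a policy $d_t$. By (1),
$$\operatorname{CVaR}^{d_t}\le(1-t)\Psi_d(v)+t\Psi_{d'}(v)<\operatorname{CVaR}^d.$$
Since $d_t\to d$ as $t\to0$, the policy $d$ is not a local minimizer. A global minimizer exists by compactness and must be $d^*$. Taking $t=1$ proves finite termination, because there are finitely many deterministic policies. ∎

**Proof of Lemma 2.** We follow the tracking argument of Wang et al. (2026), keeping all constants independent of $(\gamma_*,W,d_0)$. Say that a random sequence *vanishes uniformly* if its supremum in absolute value over $n\ge l$ tends to zero in probability as $l\to\infty$, uniformly in these three inputs. Costs lie in $[0,1]$, so (4) keeps $v_n$ in a deterministic bounded interval. Lemma A.1 gives $\|d_{n+1}-d_n\|=O(n^{-p_\gamma})=o(\alpha_n)$.

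*The VaR estimate.* Let $P^d$ be the transition matrix of $d$. Wang et al. (2026, Lemma A.2) provide a bounded function $u(v,d,s)$, Lipschitz in $(v,d)$, with
$$(u-P^du)(s)=\sum_ad(s,a)F(v;s,a)-F^d(v).$$
Write $u_n=u(v_n,d_n,\cdot)$. Then $F^{d_n}(v_n)-\mathbb I\{C_n\le v_n\}$ is a bounded martingale difference plus $u_n(s_{n+1})-u_n(s_n)$. By summation by parts, the sum of the latter terms with weights $\alpha_n$, over any interval starting at $l$, is $O(\alpha_l+\sum_{n\ge l}\alpha_n^2)$. Doob's inequality controls the martingale terms. Hence
$$v_{n+1}=v_n+\alpha_n(\phi-F^{d_n}(v_n))+\Xi_{n+1}-\Xi_n,$$
where $\sup_{n'\ge n}|\Xi_{n'}-\Xi_n|$ vanishes uniformly.

Let $e_n=v_n-\operatorname{VaR}^{d_n}$ and fix a small $\iota>0$. Apart from the increment of $\Xi$, the increment of $e_n$ is $O(\alpha_n)$. The densities are bounded below near the quantiles, and the target moves by $o(\alpha_n)$. Thus, for large $n$, this part of the increment is at most $-c_\iota\alpha_n$ whenever $e_n\ge\iota$, where $c_\iota>0$.

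Suppose that $\Xi$ oscillates by at most $\iota$ after a large time $l$. Then $e_n$ falls below $\iota$ by a deterministic later time. Summing from the last time below $\iota$ shows that afterward $e_n\le2\iota+O(\alpha_l)$. The lower bound is symmetric, so $e_n$ vanishes uniformly.

*The $Q$ estimate.* Choose $p_0\in(p_\beta+p_\epsilon,p_\alpha)$, and form blocks with $l_0=1$ and $l_{j+1}=l_j+\lceil l_j^{p_0}\rceil$. By (R2), each stretch of $m_p+1$ iterations in block $j$ visits a given pair with conditional probability at least $\delta_p\epsilon_{2l_j}$. A Chernoff bound gives at least a constant times $l_j^{p_0-p_\epsilon}$ visits, with failure probabilities that are uniformly summable in $j$. Each visit has step size at least a constant times $l_j^{-p_\beta}$. Thus, with probability tending uniformly to one, every pair receives total step size at least one in every late block.

Let $X_n(s,a)$ be the accumulated centered noise in (5), including the step sizes. It is a martingale whose increment at the $i$th visit is $O(i^{-p_\beta})$. The visit counts tend to infinity in probability uniformly, and $2p_\beta>1$. By Doob's inequality, $\sup_{n'\ge n}\|X_{n'}-X_n\|_\infty$ vanishes uniformly.

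Let $o_j$ be the sum of the oscillations of $X$ and $v$ on block $j$. The oscillation of $v$ is $O(l_j^{p_0-p_\alpha})$, so $o_j$ vanishes uniformly.

We now apply Wang et al. (2026, Lemma A.5). Its hypotheses are that every pair receives total step size at least one, that $o_j<1$, and that $v_{l_j}$ lies in a fixed neighborhood of the range of the quantiles. Their Assumption 5(b) then places $Q(v_{l_j})$ at least one unit inside the projection interval. In the weighted contraction norm, the conclusion is
$$\|Q_n-Q(v_{l_j})\|_w\le\|Q_{l_j}-Q(v_{l_j})\|_w+O(o_j),\qquad l_j\le n\le l_{j+1},$$
and at $n=l_{j+1}$ the first term on the right may be multiplied by a fixed constant less than one.

The tables are bounded and $Q(v)$ is Lipschitz. Iterating over the blocks shows that $\|Q_n-Q(v_n)\|_w$ vanishes uniformly. The VaR estimate and $|v_{n+1}-v_n|\le\alpha_n$ complete the proof. ∎

## Appendix C. Proofs for Section 3

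**Proof of Proposition 1.** Here $\mu^d$ does not depend on $d$, so $\Psi_d(v)$ is affine in $d$. By (3), the continuous function $\Gamma(d)=\operatorname{CVaR}^d-g(\operatorname{VaR}^d)$ is positive except at $d^*$. Lemma 2 and (3) give $\Psi_{\hat d_n}(\operatorname{VaR}^{d_n})=g(\operatorname{VaR}^{d_n})+o(1)$ almost surely. By Lemma A.1,
$$\operatorname{CVaR}^{d_{n+1}}\le\Psi_{d_{n+1}}(\operatorname{VaR}^{d_n})=\operatorname{CVaR}^{d_n}-\gamma_n(\Gamma(d_n)+o(1)).$$
Fix $\iota>0$. The function $\Gamma$ has a positive minimum over policies whose CVaR error is at least $\iota$. Since $\sum_n\gamma_n=\infty$, the error falls below $\iota$ at arbitrarily late times, and it eventually stays below $2\iota$. Uniqueness of the minimizer gives $d_n\to d^*$. ∎

**Proof of Theorems 1 and 2.** Apply Proposition 2 to the map $(\xi^{(1)},\xi')\mapsto(0,G(\xi'))$ with tolerance $\eta'=\min\{1/4,\eta/(2+L_G)\}$. The flag never exceeds $\eta'$, so $j^*=\infty$ and Theorem 1 follows. After deleting the flag coordinate from $L$, the triangle inequality gives
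$$|L(d_{n_{j+1}})-G(L(d_{n_j}))|\le(2+L_G)\eta'\le\eta.\qquad∎$$

**Proof of Theorem 3.** We may assume $\eta\le1/4$. Take a deterministic one tape machine that decides the language in polynomial space. Arrange that it halts on the first cell and then repeats its configuration.

Encode each cell, including the head state if present, by a bounded number of bits. Add a first bit, initially zero, whose next value is one exactly when the first cell shows acceptance. Complement the bits that are initially one, so that the initial configuration is zero. Each bit of the next configuration depends on at most $k_0$ bits, where $k_0$ depends only on the machine.

Let $G_i$ be the multilinear extension of the $i$th rule, applied after $H$ in each coordinate. Then $L_G=O(1)$, and $G$ is constant within distance $1/3$ of each Boolean point. By induction, the points $\xi_j$ in Proposition 2 stay within $1/4$ of the successive configurations. Rejection gives $j^*=\infty$. Acceptance gives $j^*<\infty$ and $\xi^{(1)}_{j^*}\ge3/4$.

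It remains to construct the model in polynomial time. All parameters in Section 4.2 and their reciprocals are polynomially bounded in $k$, and we choose the free constants rational.

To compute $\hat A$, minimize the distance to $Y^{\rm c}$ numerically over a grid of phases, and evaluate the formula for $A$ at the resulting phase. On the $2r$-neighborhood of the curve, the minimum is uniformly nondegenerate. An inverse polynomial mesh and precision therefore give error at most $\delta$ there. Outside this neighborhood, any value in $[0,1]$ satisfies (11), because $L_M\ge2/r$.

The three clock counts determine the computed phase and its slot. By (8), the value $\hat A(\hat y)$ then depends only on the six clock and pull counts and on at most $k_0+2$ register counts. The clock is sampled first, so the state can discard all other register counts. This affects neither the law of $\hat A(\hat y)$ for given actions nor the proof of Lemma 5. It leaves at most $1+2D(N+1)^{k_0+8}$ states. Hence $K$ is also polynomial.

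Round the probabilities to rationals. For each profile (12), approximate the second derivative by a positive piecewise linear rational function and integrate twice with rounded initial values. An inverse polynomial mesh gives $C^1$ error at most $\delta'$. Lemma A.2 then supplies rational densities. This proves (a).

For (b), use a machine that counts to $2^l$ in space $O(l)$ and then accepts. Then $2^l\le j^*<\infty$. If $\sum_{i<n}\gamma_i<2^l$, Proposition 2 gives $n<n_{j^*}$ and $b(d_n)\le\sigma$. Lemma 5(a) completes the proof. ∎

## Appendix D. Proofs for Section 4

**Proof of Lemma 3.** For $\ell=0$, we have $\psi^{\rm c}_j(\chi(t))=\cos jt$. Thus
$$Y^{\rm c}_j(\pi/4+t)=\frac{\cos(jt+\vartheta_j)}{\sqrt{1+j^2}},\qquad \vartheta_j=\frac{j\pi}4-\arctan j,$$
where $\vartheta_1=0$ and $\vartheta_2,\vartheta_3\in(0,\pi)$. The derivative of the first coordinate vanishes only when $\sin t=0$, and there the derivative of the second does not.

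Two distinct points with the same first coordinate have parameters $t$ and $-t$ with $\sin t\ne0$. Equality of the other coordinates would require $\sin2t=\sin3t=0$, which forces $\sin t=0$. The curve is therefore embedded.

For $\ell>0$, the function $\psi^{\rm c}\circ\chi$ is $C^1$, because every corner of the argument of a cosine occurs at a multiple of $\pi$. Hence $Y^{\rm c}$ is $C^2$. As $\ell\to0$, the function $\psi^{\rm c}\circ\chi$ converges uniformly, so $Y^{\rm c}$ converges in $C^1$. Embeddings of a compact manifold form an open set in the $C^1$ topology (Hirsch 1976, Chapter 2). ∎

**Proof of Lemma 4.** The constants in this proof are absolute. Write $\theta(t)=\theta(y(t))$. Call an active time $t$ *controlled* if either $M(y)\ge-1/2$ on $[0,t]$ or $\theta(t)\in J_0$. At a controlled time,
$$\psi^{\rm c}(x)=\psi^{\rm c}(M)+O(\varrho),\qquad \psi^{\rm r}(x)=\psi^{\rm r}(M)+O(\varrho).\tag{D.1}$$
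In the first case this follows from (i) and (ii). In the second it follows from (i), since $M\le h$ and these features are constant to the left of $h$.

We derive estimates on an initial interval of controlled times and then extend that interval. A *round* is one revolution of the phase, starting at phase zero.

*The clock.* Let $E=y^{\rm c}-Y^{\rm c}(\theta)$, which is orthogonal to $(Y^{\rm c})'(\theta)$. The clock features are constant to the left of $\ell$, so $\psi^{\rm c}(M)=\psi^{\rm c}(\chi(\theta))$. Therefore
$$\dot y^{\rm c}=(Y^{\rm c})'(\theta)-E+O(\varrho),\qquad \tfrac12\tfrac d{dt}\|E\|_2^2=-\|E\|_2^2+O(\varrho)\|E\|_2.$$
Since $E(0)=0$, we obtain $E=O(\varrho)$. Differentiating the orthogonality relation gives
$$\dot\theta=\frac{\dot y^{\rm c}\cdot(Y^{\rm c})'}{\|(Y^{\rm c})'\|_2^2-E\cdot(Y^{\rm c})''}=1+O(\varrho)\in[1/2,2].\tag{D.2}$$

*The registers.* By the ranges stated after (8),
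$$\psi^{\rm r}_i(M)-\psi^{\rm r}_i(\chi(\theta))=(M-\theta)\,\mathbb I\{\theta\in J_i\}.$$
Differentiate the definition of $z_i$ and use (10), (D.1), and (D.2). Within a round,
$$\dot z_i=\frac{e^\theta\Delta_i(\theta)}\lambda\operatorname{clip}\Big(\frac{e^{-\theta}(T_i-z_i)}4\Big)+O(\varrho/\lambda).\tag{D.3}$$
When the phase returns to zero, $z_i$ is multiplied by $e^{-2\pi}$.

Suppose that $|z|\le1$ at the start of round $j$, as is true for $j=0$. Outside its own slot, each register changes by $O(\varrho/\lambda)$. In particular, $\xi(y)=\xi_j+O(\varrho/\lambda)$ during slots $0,\dots,k$. For $i\le k$, it follows that $T_i=G_i(\xi_j)+O(c_0\eta)$ during slot $i$.

While $|T_i-z_i|\le4$, the clip is inactive, and (D.3) is a linear relaxation toward $T_i$ at rate $\Delta_i/(4\lambda)$. The initial discrepancy is at most 3 and the target is nearly constant, so this condition persists. By (D.2), the integral of the rate over the slot is at least $h^2/(32\lambda)\ge31/\eta$. After slot $i$,
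$$|z_i-G_i(\xi_j)|\le3e^{-31/\eta}+O(c_0\eta)\le\eta/5.$$
The same argument in slot $k+i$ copies $z_i$ to $z_{k+i}$ with error at most $\eta/5$. Allowing for the remaining drift, a completed round gives $|\xi_{j+1}-G(\xi_j)|\le\eta$. The next round starts with $|z|\le2e^{-2\pi}\le1$.

*The pull.* Extend $x(t)=\chi(t)$ to negative times, with phase $t$ modulo $2\pi$. Then
$$y(t)=\int_0^\infty e^{-u}\psi(x(t-u))\,du\in\operatorname{conv}\psi(I).$$
By (D.2), the phase covers the circle during $[t-4\pi,t]$. It spends time at least $1/2$ where $\chi\ge5/2$. These phases are outside $J_0$, so (ii) applies and $x\ge2$. It also spends time at least $1/2$ where $\chi\le1/2$, and there (i) gives $x\le1$. Hence
$$y^{\rm p}_1y^{\rm p}_2\ge\tfrac14e^{-8\pi}e^{2\kappa}e^{-(\kappa-1)}>4e^\pi\kappa.$$
Together with $E=O(\varrho)$, this shows that both inequalities defining $\mathcal Y$ are strict.

*Continuation.* If $\xi_j^{(1)}\le1/4$, then $H=0$ throughout slot $J_0$. Thus $M\ge0$ and $x\ge-\varrho$ at the controlled times of round $j$. All inequalities required for control hold strictly. Continuity of $y$ and right continuity of $x$ therefore extend the controlled interval through the round. Induction proves (a) and (b), and (D.2) gives $\tau_{j+1}-\tau_j\ge\pi$.

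If $\xi_j^{(1)}\ge3/4$, then $H=1$ throughout slot $J_0$. Times just after $\tau_j$ are controlled because $M$ is near zero, and the phase then moves forward through $J_0$. Control persists until either $x\le-3/2$ or the phase reaches $h/2$. In the latter case, (i) gives $x\le h/2-2+\varrho<-3/2$. This proves (c). ∎

**Proof of Lemma 5.** The constants in $O(\cdot)$ depend only on $\phi$ and $\eta$. We fix $C_0$ first and then take $c$ small.

*Transitions.* Every possible transition has positive probability under every action. From any state, the process reaches $s^{(0)}$ within $D$ steps. It can wait there and then reach any state within $D$ further steps. Hence (R2) holds with $m_p=2D$. Condition (R3) follows from $\mu^d(s^{(0)})=1/(1+\sigma)$. The choice of $Z$ gives the second bound in (7).

The sum of the profile slopes over an excursion is $O(1)$, because $\zeta D\le1$ and $D\delta'\le1$. A sufficiently large $C_0$ therefore gives $S_d(5)>0$ for all $d$.

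*Cost laws.* Apply Lemma A.2 on $[v(-3),v(5)]$ to the functions (13). Take $c_-=\sigma$ for action 0 and $c_-=1-2\sigma$ otherwise. Up to errors $O(\varepsilon)$, its parameters describe the following two point laws.

| Pair | Lower point | Its mass | Upper point |
|---|---|---|---|
| Any state, $a\ne0$ | $1-2\sigma$ | $\phi$ | $v(6)$ |
| Excursion state, $a=0$ | $\sigma$ | $\phi$ | $v(6)$ |
| $(s^{(0)},0)$ | $\sigma$ | $1-(1-\phi)\sigma$ | $v(5)+\omega(7-6\sigma)/\sigma$ |

The lower points are below $v(-3)$ and the upper points lie in $(v(5),1)$, so the lemma applies. Each $\tilde c(\cdot,s,a)$ is uniformly within $O(\varepsilon)$ of the corresponding two point expression.

CVaR lies between the mean and the mean divided by $1-\phi$. Let $d^*$ select action 0 everywhere. Its mean cost is at most $3\sigma+O(\varepsilon)$, so $\operatorname{CVaR}^{d^*}\le\eta$. If $b(d)\le\sigma$, the mean cost is at least $(1-\sigma)^2(1-2\sigma)-O(\varepsilon)\ge1-\eta$, and $\|d-d^*\|\ge2-2\sigma$. Finally,
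$$b(d)\ge1-\sigma\quad\Longrightarrow\quad F^d(2\sigma)\ge(1-\sigma)^3-O(\varepsilon)>\phi.\tag{D.4}$$

*Greedy actions at the reference state.* Transitions there do not depend on the action. For $a\ne0$ and $x\in I$, we therefore have
$$Q(v(x))(s^{(0)},0)-Q(v(x))(s^{(0)},a)=(1-\sigma)\omega(x+1).\tag{D.5}$$
Below $v(-3)$, the distribution function in the third row of the table is at least that in the first. The two point version of this difference is thus nondecreasing there. The actual difference is at most $-2(1-\sigma)\omega+O(\varepsilon)\le-\omega$ for all $v\le v(-3)$.

*Greedy actions at low thresholds.* If $v\le2\sigma$, the first row of the table has a value of $\tilde c$ at least $\phi/2$ larger than the second. Backward induction in (2) shows that the minimal $Q(v)$ values of states in the same stage differ by $O(D\varepsilon)=O(c)$. Hence action 0 is the unique minimizer at every excursion state, with gap at least $\phi/4$.

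*Greedy actions for $x\in I$.* All excursions have the same length. By (2) and (13), up to a constant for each stage, $Q(v(x))$ is $\varepsilon$ times the optimal finite horizon $Q$-function for the costs $f(x;\cdot,\cdot)$.

First allow every label $u\in I$ and omit rounding. After an open gate, the optimal value is $\hat AZe^{-\kappa x}$, attained at $u=x$. After a closed gate it is zero. At a gate, the value of label $u$ is then
$$\zeta(x-u)^2+\hat A\big[\kappa(x-u)-1+e^{-\kappa(x-u)}\big].$$
This is nonnegative and vanishes at $u=x$. All earlier optimal values are therefore zero. At every excursion state, label $u$ is worse than label $x$ by at least $\zeta(x-u)^2$.

Restricting to a $\delta'$-dense set of labels and rounding change these values by $O(D\delta')$, by backward induction. Every action within $\delta'$ of the finite horizon minimum thus satisfies
$$|u_a-x|=O\big(\sqrt{D\delta'/\zeta}\big)=O(\sqrt c\,\delta).\tag{D.6}$$
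The features have an absolute Lipschitz constant. Together with (D.4), (D.5), and the gaps above, this proves (c) with $\nu=\min\{\varepsilon\delta'/2,\omega/20,\phi/10\}$.

*Uniqueness.* Let $d$ be self-greedy. Since $S_d(5)>0$, we have $x^d<5$. Suppose that $x=x^d\ge-1$. All labels used during an excursion satisfy (D.6). With both labels equal to $x$, the expected slope of the last two stages is
$$\hat A\big[\kappa+e^{\kappa x}(-\kappa e^{-\kappa x})\big]=0.$$
It follows that $S_d(x)\ge R'(x)-O(\delta)>0$, contradicting $S_d(x^d)=0$.

Thus $x^d<-1$, and the comparison at the reference state forces $b(d)=1$. By (D.4), $\operatorname{VaR}^d\le2\sigma$, so $d=d^*$. The same low threshold comparison shows that $d^*$ is self-greedy with strict gaps. This proves (a).

*The feedback law.* Assume the hypothesis of (b). Given the past, each trial for feature $i$ has success probability $1/2+y_i/Z+O(\delta)$. Orthogonality of martingale differences gives $\mathbb E^d|\hat y_i-y_i|=O(\delta+N^{-1/2})=O(\delta)$. By (11),
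$$\mathbb E^d|\hat A(\hat y)-A(y)|=O(mL_M\delta)=O(c\varrho).$$
We also have the identity
$$e^{-\kappa x}\cosh((\kappa-1)(x-u))=\tfrac12\big[e^{-x}e^{-(\kappa-1)u}+e^{-(2\kappa-1)x}e^{(\kappa-1)u}\big].$$
Given the gate state, the terms of (12) containing $\hat A$ therefore have expected slope $-\hat A(\hat y)\Phi(x,y)+O(\delta)$. The quadratic terms and rounding contribute $O(\zeta D+D\delta')$. Consequently,
$$S_d(x)=1-A(y)\Phi(x,y)+Bb(d)+O(c\varrho),\qquad x\in[-3,4].\tag{D.7}$$
The function $e^x\Phi(x,y)$ is decreasing in $x$, and $A(y)\Phi(M(y),y)=1$. Hence $1-A\Phi$ is at least $1-e^{-\varrho/2}\ge\varrho/4$ at $M(y)+\varrho/2$. It is at most $-\varrho/2$ at $M(y)-\varrho/2$. For small $c$, (D.7) proves (b).

*Part (d).* The function in (d) is $O(1)$. The total variation distance between the excursion laws of $d$ and $d'$ is at most $D\|d-d'\|$, so its Lipschitz constant is $O(D)$. Since $B$ is a positive constant times $D^2/c$, part (d) follows.

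*The labels.* Let $\Lambda$ be the law of $\chi(X)$ for a standard exponential variable $X$, so that $\int\psi\,d\Lambda=Y(0)$. Use $O(1/\delta')$ labels for a $\delta'$-dense grid. Place the remaining labels at equally spaced quantile levels of $\Lambda$, to accuracy $1/K$. The uniform average of $\psi(u_a)$ is then $Y(0)+O(1/(K\delta'))$.

Under the uniform distribution on $\mathcal D_{\epsilon_0}$, each $d(s)$ is a flat Dirichlet vector contracted toward its center. Each coordinate of $y^d(s)$ therefore has this uniform average as its mean and has variance $O(1/K)$. Also, $\mathbb E\,b(d)=1/K$. Chebyshev's and Markov's inequalities and a union bound prove (e), once $K$ exceeds a sufficiently large constant times
$$\frac1{\delta\delta'}+\frac{m|\mathcal S|}{\delta^2}+\frac B\delta.$$
None of the earlier estimates depends on $K$. ∎

**Proof of Proposition 2.** Take $d_0\in\mathcal U$. By Lemma 2, we can choose $n_*$, independently of $(\gamma_*,W,d_0)$, so that the event
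$$\|Q_{n+1}-Q^{d_n}\|_\infty\le\nu\quad\text{for all }n\ge n_*$$
has probability as close to one as desired. Enlarge $n_*$ so that the remainder in Lemma A.1 satisfies $(1+B+\max_I|\psi|)\|r_n\|\le\delta/4$ for $n\ge n_*$. We prove the conclusions on this event for all sufficiently small $\bar\gamma$.

*Reduction to the feedback system.* Define
$$t_n=-\sum_{i<n}\log(1-\gamma_i),\qquad x_n=\max\{x^{d_n},-3\},\qquad x(t)=x_n\ \text{ on }[t_n,t_{n+1}).$$
The solution of (10) satisfies $y(t_{n+1})=(1-\gamma_n)y(t_n)+\gamma_n\psi(x_n)$. We claim that, for every excursion state $s$,
$$x_i>-3/2\ \text{ for }W\le i<n\quad\Longrightarrow\quad|y^{d_n}(s)-y(t_n)|\le\delta/2,\tag{D.8}$$
$$x_i\ge-3/4\ \text{ for }W\le i<n\quad\Longrightarrow\quad Bb(d_n)\le\delta/2.\tag{D.9}$$
Both quantities start at most $\delta/4$ and change by $O(n_*\bar\gamma)$ up to iteration $n_*$. Steps with $\gamma_n=0$ change nothing. At every other step satisfying the respective hypothesis, Lemmas A.1 and 5(c) bound the new quantity by $1-\gamma_n$ times the old one plus $\gamma_n\delta/2$. This proves both claims.

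Let $t\in[t_n,t_{n+1})$ be active. By (9), $|M(y(t))-M(y(t_n))|\le\varrho/2$ for small $\bar\gamma$. Then (D.8) and Lemma 5(b) give (i). Suppose also that $M(y)\ge-1/2$ on $[0,t]$. Induction using (D.9) and Lemma 5(b) gives
$$x_i\ge M(y(t_i))-\varrho/2\ge-3/4,\qquad W\le i\le n,$$
which proves (ii). Thus $x$ is a $\varrho$-solution, and Lemma 4 applies.

*The recorded orbit.* Let $n_j$ be the first $n$ with $t_n\ge\tau_j$. Define
$$L_i(d)=\frac{e^{2\pi}}\lambda\Big[\sum_ad(s^{(1)},a)\psi^{\rm r}_{k+i}(u_a)-Y^{\rm r}_{k+i}(0)\Big],\qquad 1\le i\le k.$$
By Lemma 4(b), both (D.8) and (D.9) apply for $n\le n_j$. They give $b(d_n)\le\sigma$ and
$$|L(d_{n_j})-\xi_j|\le e^{2\pi}\frac{\delta/2+O(\bar\gamma)}\lambda\le\eta.$$
Also, $\sum_{n<n_j}\gamma_n\ge t_{n_j}/2\ge j$.

If $j^*=\infty$, then $x^{d_n}$ is at most 1 and at least 2 infinitely often. Since VaR is continuous, $d_n$ does not converge. Lemma 5(c) gives $b(\hat d_n)=0$ for all large $n$, and Lemma 5(a) gives the other conclusions of Theorem 1.

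*Halting.* Suppose that $j^*<\infty$ and $\xi^{(1)}_{j^*}\ge3/4$. By Lemma 4(c), $x^{d_n}\le-3/2$ for some $n$. This occurs after the first round, so $t_n\ge\pi$, and hence $n\ge n_*$ for small $\bar\gamma$.

We show that the equivalent inequality $S_{d_n}(-3/2)\ge0$ persists. Whenever it holds, $b(\hat d_n)=1$, and so
$$b(d_{n+1})\ge b(d_n)+\gamma_n\big(1-b(d_n)-\|r_n\|\big).\tag{D.10}$$
If $b(d_n)\le1/2$, this increment is at least $\gamma_n/4$, whereas $\|d_{n+1}-d_n\|\le3\gamma_n$. Lemma 5(d) gives $S_{d_{n+1}}(-3/2)\ge S_{d_n}(-3/2)$. If $b(d_n)>1/2$, then $b(d_{n+1})\ge1/2$, and Lemma 5(d) gives $S_{d_{n+1}}(-3/2)\ge B/2-B/12>0$.

Thus (D.10) holds at all later iterations. Since $r_n\to0$ and $\sum_n\gamma_n=\infty$, we have $b(d_n)\to1$. Lemma 5(c) then gives $\hat d_n=d^*$ for all large $n$, and Lemma A.1 yields $d_n\to d^*$. ∎
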